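# The Propagation-Separation Approach: Worst-case instability and non-convergence without the memory step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Propagation-Separation Approach of Polzehl and Spokoiny (2006) is usually run without its memory step. Becker (2013) asked whether this simplified algorithm converges and whether the memory step is needed at all. We answer both questions in the worst case. We consider univariate Gaussian regression with geometric location bandwidths, a location kernel that is Lipschitz on its support, an adaptation kernel with a plateau, and any adaptation bandwidth $\lambda\ge C_0\log n$.

Without memory, the total squared error on a part of the design can grow exponentially in the number of iterations. For every $A\ge2$, there are step functions with sharp jumps and at most $n/(\log n)^A$ pieces on which the mean squared error tends to zero at an intermediate step, but to infinity at the end. There are also step functions with $O(\log n)$ pieces on which omitting the memory step costs a power of $n$. With a suitably tuned memory step, the algorithm is consistent in both cases. Finally, on a step function with 15 pieces, the simplified iteration oscillates forever.

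These statements hold with probability tending to one. They remain true for the modified penalty that was proposed to prevent oscillations. The functions depend on $n$ and on the tuning parameters, and they are not uniformly bounded.

## 1. Introduction

Adaptive Weights Smoothing (Polzehl and Spokoiny, 2000) and its extension, the Propagation-Separation Approach (Polzehl and Spokoiny, 2006), estimate a regression function by weighted means over growing neighborhoods. Two design points are averaged only if their estimates from the previous step are close. The original algorithm also contains a *memory step*, which limits the change of an estimate from one iteration to the next. Its general stability result (Polzehl and Spokoiny, 2006, Thm. 5.7) rests on this step.

In applications the memory step has been dropped. Becker and Mathé (2013) proved propagation and stability for the simplified algorithm, under a propagation condition, when all distinct homogeneity regions have well-separated values. Becker (2013) extended this to functions with small variability within well-separated regions. Her simulations showed no effect of the memory step under default parameters, and they suggested that the iteration always settles at a step function. She closed with two questions (Becker, 2013, §6): whether the simplified algorithm converges, and where, if anywhere, the memory step is needed. She also noted that the sum of the weights may oscillate, and she proposed to replace it in the statistical penalty by its running maximum.

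We show that the memory step is needed for uniform consistency and that the simplified algorithm need not converge. Both results cover the modified penalty. They hold for every ratio of consecutive bandwidths and for the kernels used by Becker and Mathé (2013), provided that the adaptation bandwidth is at least a sufficiently large multiple of $\log n$. The examples are univariate step functions, constructed for each $n$, in which *every* jump is sharp. Only pieces that are far apart have similar values.

The main point is a mechanism that amplifies errors. The weights compare *estimates*, but the average is taken over *observations*. Hence a region with a wrong estimate passes its observations on to any region whose correct estimate is the same. We show that it can do so repeatedly while keeping almost all of its own error. The affected regions then unite into a larger region with almost the same error, and the process starts again.

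Lower bounds for related filters that are applied only once were given by Maleki et al. (2012); see also Arias-Castro et al. (2012). For the blurring mean-shift process, Chen (2013) studied convergence and gave a non-convergent example in which the weights are changed externally between iterations. In our examples, all weights are produced by the algorithm from noisy data.

Section 2 recalls the algorithm, and Section 3 states the results. Section 4 describes the amplification in an idealized iteration, and Section 5 discusses the scope of the results. Appendices A and B contain auxiliary results and the proofs.

## 2. Model and methodology

**Notation 2.1** (Setting). We observe $Y_i=\theta_i+\zeta_i$, $i\in\{1,\dots,n\}$, with independent $\zeta_i\sim\mathcal N(0,1)$. The Kullback-Leibler divergence is $\mathcal{KL}(x,x')=(x-x')^2/2$. For an estimate $\check\theta$, we write $\mathrm{MSE}(\check\theta):=n^{-1}\|\check\theta-\theta\|^2$, where $\|\cdot\|$ is the Euclidean norm.

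**Assumption 1** (Input parameters).

1. The location bandwidths are $h^{(k)}=a^k$, $k\ge0$, with a fixed $a>1$.
2. The kernels $K_{\rm loc},K_{\rm ad},K_{\rm me}:[0,\infty)\to[0,1]$ are fixed and non-increasing. They equal $1$ at $0$, are positive on $[0,1)$, and vanish on $[1,\infty)$.
3. The kernel $K_{\rm loc}$ is Lipschitz on $[0,1)$, and $K_{\rm ad}=K_{\rm me}=1$ on $[0,p]$ for some $p\in(0,1)$.
4. The adaptation bandwidth $\lambda$ and the memory bandwidth $\tau$ are at least $C_0\log n$. The constant $C_0$ depends only on $a$ and the kernels, and it is fixed in Lemma A.1.

Becker and Mathé (2013) suggest $a\approx1.25$ and use $K_{\rm loc}(x)=(1-x^2)_+$ and $K_{\rm ad}(x)=\min\{1,2-x\}_+$. After rescaling $\lambda$, these kernels are admissible with $p=1/2$. The uniform kernel $\mathbf 1_{[0,1)}$ is admissible as well.

**Algorithm 1** (The simplified algorithm). Set $\tilde\theta_i^{(0)}:=Y_i$ and $\tilde N_i^{(0)}:=1$. For $k\ge1$, compute

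$$
s_{ij}^{(k)}:=\tilde N_i^{(k-1)}\,\mathcal{KL}\big(\tilde\theta_i^{(k-1)},\tilde\theta_j^{(k-1)}\big),\qquad
\tilde w_{ij}^{(k)}:=K_{\rm loc}\big(|i-j|/h^{(k)}\big)\,K_{\rm ad}\big(s_{ij}^{(k)}/\lambda\big),
$$

$$
\tilde N_i^{(k)}:=\sum_j\tilde w_{ij}^{(k)},\qquad
\tilde\theta_i^{(k)}:=\sum_j\tilde w_{ij}^{(k)}Y_j\big/\tilde N_i^{(k)}.
$$

**Notation 2.2** (Variants). The *modified algorithm* (Becker, 2013, §6.1) replaces $\tilde N_i^{(k-1)}$ in $s_{ij}^{(k)}$ by $\max_{k'<k}\tilde N_i^{(k')}$.

The *original algorithm* computes $s_{ij}^{(k)}$ from relaxed quantities $\hat\theta^{(k-1)}$ and $\hat N^{(k-1)}$, and it returns $\hat\theta^{(k)}$. These quantities have the same initial values, and they are updated by

$$
\big(\hat\theta_i^{(k)},\hat N_i^{(k)}\big):=r_i^{(k)}\big(\tilde\theta_i^{(k)},\tilde N_i^{(k)}\big)+\big(1-r_i^{(k)}\big)\big(\hat\theta_i^{(k-1)},\hat N_i^{(k-1)}\big),
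$$

$$
r_i^{(k)}:=K_{\rm me}\Big(\overline N_i^{(k)}\,\mathcal{KL}\big(\tilde\theta_i^{(k)},\hat\theta_i^{(k-1)}\big)/\tau\Big),\qquad
\overline N_i^{(k)}:=\sum_jK_{\rm loc}\big(|i-j|/h^{(k)}\big).
$$

This is Algorithm 1 of Becker (2013) with minimal memory effect zero.

## 3. Theoretical properties with and without memory

### 3.1. Locally separated step functions

**Definition 3.1.** The class $\mathcal S(Q)$ consists of all $\theta$ for which the design can be divided into at most $Q$ intervals, called *pieces*, on which $\theta$ is constant, and the pieces can be arranged in *groups* with the following properties.

1. The convex hulls of the values of two different groups have distance at least $4\sqrt{2\lambda}$.
2. The distance between two pieces of the same group exceeds the length of either.

Adjacent pieces belong to different groups. So every jump has height at least $4\sqrt{2\lambda}$ and, with high probability, is detected in the first step.

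On this class, the original algorithm loses only a factor of order $\tau$ compared with an oracle that knows the pieces. The argument is the stability argument of Polzehl and Spokoiny (2006), and we include it for comparison.

**Proposition 3.2** (Stability with memory). *Suppose Assumption 1, and let $\theta\in\mathcal S(Q)$. With probability $1-o(1)$, the original algorithm satisfies*

$$
\|\hat\theta^{(k)}-\theta\|^2\le C\tau\,\big(Q+n/h^{(k)}\big)\qquad\text{for all }k\text{ with }h^{(k)}\le an,
$$

*where $C$ depends only on $a$ and the kernels.*

### 3.2. Instability of estimates

In the main result, $m$ is, up to constants, the size of the regions on which the estimate is destroyed, and $R$ is their number.

**Theorem 3.3** (Instability without memory). *Suppose Assumption 1, fix $\varepsilon\in(0,1)$, and consider either the simplified or the modified algorithm. There are constants $\delta\in(0,1)$ and $c,C>0$, depending only on $\varepsilon$, $a$ and the kernels, such that the following holds for large $n$. Let*

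$$
\overline h\le n,\qquad \log n\le m\le\overline h^{\,\delta},\qquad R\in\mathbb N,\quad 1\le R\le cn/m .
$$

*Then there is a function $\theta\in\mathcal S(Q)$ with $Q\le CR\log m$ and $\max_i|\theta_i|\le CQ\sqrt\lambda$ for which, with probability $1-o(1)$, both of the following statements hold.*

1. *At some deterministic step $k_1$ with $h^{(k_1)}<\overline h$,*
$$\|\tilde\theta^{(k_1)}-\theta\|^2\le C\,(Q+n/m)\log n .$$
2. *For every $k$ with $h^{(k)}\ge\overline h$,*
$$\|\tilde\theta^{(k)}-\theta\|^2\ge c\,\lambda\,R\,m^{1-\varepsilon}.$$

*Any given $\delta<2/3$ is admissible if $a$ is sufficiently close to $1$. For the uniform location kernel, the same is true of any given $\delta<1$.*

**Corollary 3.4.** *Suppose Assumption 1 with $\tau=C_0\log n$, and let $k^*$ be the first step with $h^{(k^*)}\ge n$. For the simplified and for the modified algorithm, there are functions $\theta$, depending on $n$, with the following properties, each with probability $1-o(1)$.*

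1. *(Inconsistency.) For every $A\ge2$, some $\theta\in\mathcal S(n/(\log n)^A)$ and some $k_1<k^*$ satisfy*
$$
\mathrm{MSE}(\hat\theta^{(k^*)})+\mathrm{MSE}(\tilde\theta^{(k_1)})\le C(\log n)^{1-A},\qquad
\inf_{k\ge k^*}\mathrm{MSE}(\tilde\theta^{(k)})\ge\sqrt\lambda\to\infty .
$$
2. *(Loss of the rate.) For some $\beta>0$, some $\theta\in\mathcal S(C\log n)$ satisfies*
$$
\mathrm{MSE}(\hat\theta^{(k^*)})\le C\,\frac{(\log n)^2}{n},\qquad
\inf_{k\ge k^*}\mathrm{MSE}(\tilde\theta^{(k)})\ge\frac{n^{\beta}}{n}.
$$
*Any given $\beta<2/3$ is admissible if $a$ is sufficiently close to $1$. For the uniform location kernel, the same is true of any given $\beta<1$.*

*Proof.* We apply Proposition 3.2 and Theorem 3.3 with $\overline h=n$. For (1), take $m=(\log n)^{A+1}$, $R=\lfloor cn/m\rfloor$ and $\varepsilon=1/(4A+4)$. For (2), take $R=1$, $m=n^\delta$ and $\beta=\delta(1-\varepsilon)$. ∎

**Remark 3.5.** In part (1), the algorithm first finds a consistent estimate. It then turns this estimate into one that is worse than the raw data by an unbounded factor. The theorem permits $\overline h$ to be a power of $\log n$ in this case, so the failure does not require bandwidths of the size of the design. There is no upper restriction on $\lambda$.

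### 3.3. Failure of convergence

**Theorem 3.6** (Persistent oscillation). *Suppose Assumption 1. There is a constant $c>0$ such that, for large $n$, some $\theta\in\mathcal S(15)$ and some design point $i$ have the following property. With probability $1-o(1)$, both the simplified and the modified algorithm satisfy*

$$
|\tilde\theta_i^{(k+1)}-\tilde\theta_i^{(k)}|\ge c\sqrt\lambda\qquad\text{for all sufficiently large }k .
$$

For the simplified algorithm, the cause is the oscillation of $\tilde N_i^{(k)}$ that Becker (2013, §6.1) described informally. For the modified algorithm, the cause is different. There, the factor in the penalty of the oscillating point is eventually constant.

## 4. Amplification of an estimation error

**Notation 4.1** (Units). From now on, observations, parameters and noise are divided by $\sqrt{2\lambda}$, so the noise has variance $1/(2\lambda)$. Let $N_i$ be the factor in the penalty of point $i$, and let $\Delta$ be the difference of the current estimates at $i$ and $j$. The adaptation weight in the next step is $K_{\rm ad}(N_i\Delta^2)$. We say that

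- $i$ *accepts* $j$ if $N_i\Delta^2\le p$, so that this weight is $1$;
- $i$ *rejects* $j$ if $N_i\Delta^2\ge1$, so that this weight is $0$;
- $i$ *sees* $j$ in step $k$ if $|i-j|<h^{(k)}$.

### 4.1. An idealized iteration

Consider finitely many *blocks* $B$, each with a position $y_B\in\mathbb R$, a mass $M_B>0$, a value $\mu_B$ and an estimate $u_B$. The *ideal iteration* averages only over blocks whose estimates are exactly equal:

$$
u_B^{(k)}:=\frac{\sum_{B'}K_{\rm loc}(|y_B-y_{B'}|/h^{(k)})\,M_{B'}\,\mu_{B'}}{\sum_{B'}K_{\rm loc}(|y_B-y_{B'}|/h^{(k)})\,M_{B'}},
\tag{4.1}
$$

where both sums run over all $B'$ with $u_{B'}^{(k-1)}=u_B^{(k-1)}$.

Blocks with equal position and equal estimate stay together forever. We call their union a *compound*. It acts as one block with the total mass and the mass-weighted mean value. A block or compound is *at rest* if its estimate equals its value. If it shares its estimate only with blocks or compounds of the same value, then it is at rest after the next step.

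We fix the constants

$$
\gamma:=\frac{a+1}{2a},\qquad D:=\frac{a-1}{8a^2}\le\frac1{32},\qquad\text{so that}\qquad \gamma-\frac1a=1-\gamma=4aD .
\tag{4.2}
$$

We choose $\eta\in(0,1/20]$ with $(1-3\eta)^2\ge2^{-\varepsilon}$. We let $T$ be the smallest integer with $a^T\ge10$ and $T\eta K_{\rm loc}(1/2)\ge2$. For $t\in\{1,\dots,T\}$, we put

$$
h_t:=a^{t-1},\qquad w_t:=K_{\rm loc}(D/h_t),\qquad w_t':=K_{\rm loc}\big(1-D/(2h_t)\big).
$$

Then $0<w'_t\le w_t$ and $w_t\ge K_{\rm loc}(1/2)$.

**Definition 4.2** (Move). Let a compound $X$ have position $y$, mass $M$, value $\mu$ and estimate $u\ne\mu$, and let the next bandwidth be $h_t$. A *move* uses two resting blocks of value $u$:

- a *near* block of mass $\alpha M$ at $y-D$;
- a *far* block of mass $\beta M$ at $y+h_t-D/2$.

The near block is omitted if $\alpha=0$. No other block may have the estimate $u$.

The near and the far block both see $X$, but they do not see each other. By (4.1), the three new estimates are $u+f\cdot(\mu-u)$, where

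$$
f_X=\frac1{1+w_t\alpha+w_t'\beta},\qquad f_{\rm near}=\frac1{1+\alpha/w_t},\qquad f_{\rm far}=\frac1{1+\beta/w_t'} .
\tag{4.3}
$$

If $\beta$ is large, then $X$ keeps almost all of its error. If $\alpha$ is small, then the near block acquires an error of almost the same size. This is the source of the amplification.

### 4.2. One generation

A *generation* consists of $T$ steps with bandwidths $h_1,\dots,h_T$. It starts from a compound, called the *carrier*, with position $0$, mass $1$, value $0$ and estimate $1$. Put $\rho:=\eta/T$, and let $\sigma>0$ be small, with $(T+1)\sigma<\rho/2$. Define

$$
x_t:=1-(t-1)\sigma,\qquad z_t:=\eta+(t-1)\rho .
$$

Step $t$ consists of the following moves.

**(a) The carrier moves from $x_t$ to $x_{t+1}$.** We choose $\alpha_t$ and $\beta_t$ by

$$
\alpha_t=\frac{w_tz_t}{x_t-z_t},\qquad 1+w_t\alpha_t+w_t'\beta_t=\frac{x_t}{\sigma}.
$$

By (4.3), the near block, which we call $A_t$, receives the estimate $z_t$. The far block is displaced by $\sigma f_{\rm far}/f_X$.

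As $\sigma\to0$, the ratio $f_{\rm far}/f_X$ tends to $(w_t')^2$. If $w'_t=1$, the ratio is strictly larger than $1$. We fix $\sigma$ so small that, for every $t$, we have $\beta_t>0$ and the ratio lies in $(0,1)\cup(1,2)$. Then the far block lands in

$$
(x_{t+2},x_t)\setminus\{x_{t+1}\}.
\tag{4.4}
$$

**(b) For $t\ge2$, the compound $A_1\cup\dots\cup A_{t-1}$ moves from $z_{t-1}$ to $z_t$.** Its position is $-D$, so it unites with $A_t$. The required fraction $f_X$ is less than $1/3$, and it determines $\beta$ once we fix $\alpha$ as follows.

- If $w_t'<1$, we take $\alpha=0$. Then $f_{\rm far}<f_X$.
- If $w_t'=1$, then $w_t=1$, and we take $\alpha=\beta$. Then $\beta>1$, and $f_{\rm near}/f_X=f_{\rm far}/f_X=(1+2\beta)/(1+\beta)\in(3/2,2)$.

In either case, the near and far blocks of this move land in

$$
(z_{t-1},z_t)\cup(z_t+\rho/2,\,z_t+\rho).
\tag{4.5}
$$

After step $T$, the compound $A_1\cup\dots\cup A_T$ is the new carrier. Its estimate is $z_T$, and its value is some $\overline x\in[x_T,1]$. Its mass $G$ and the size $s$ of its error satisfy

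$$
G=\sum_t\alpha_t\ge T\eta K_{\rm loc}(1/2)\ge2,\qquad s=\overline x-z_T\in[1-3\eta,1],\qquad s^2\ge G^{-\varepsilon}.
\tag{4.6}
$$

Thus one generation multiplies the total squared error of the carrier by $Gs^2\ge G^{1-\varepsilon}$. The map $\varphi(x):=\overline x-sx$ takes $0$ and $1$ to the value and the estimate of the new carrier.

### 4.3. A chain of generations

Let $H=h^{(k_0)}$, $m_0>0$, $v>0$ and $l\ge1$ be given. We put

$$
H_j:=a^{4+jT}H,\qquad m_j:=G^jm_0,\qquad L_j:=s^jv/4,
$$

$$
\Phi_0(x):=v(1-x/4),\qquad\Phi_{j+1}:=\Phi_j\circ\varphi .
$$

The first carrier $B_0$ has position $y_0:=-\gamma a^3H$, mass $m_0$ and value $v$. All blocks are at rest up to step $k_0+2$. In step $k_0+3$, we set the estimate of $B_0$ to $\Phi_0(1)=3v/4$. Appendix B shows how the algorithm itself produces this first error.

For $j<l$, generation $j$ is the generation of §4.2, centered at the position $y_j$ of its carrier. Its lengths are multiplied by $H_j$, its masses are multiplied by $m_j$, and its values are mapped by $\Phi_j$. Generation $0$ is also reflected in space, and we count $B_0$ among its blocks.

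Generation $l$ consists of a single block $F$ with position $y_l$, mass $m_l$ and value $\Phi_l(1)$. At bandwidth $H_l$, it unites with the last carrier.

**Lemma 4.3.** *The ideal iteration performs all these moves as described. There are constants $c_1,C_1>0$, depending only on $\varepsilon$, $a$ and $K_{\rm loc}$, such that the following holds.*

1. *Generation $j$ has at most $4T+1$ blocks, with masses in $[c_1m_j,C_1m_j]$. All values lie in $[3v/4,v]$. Blocks of equal value belong to the same generation.*
2. *Let $x$ and $x'$ be estimates taken, at any times, by blocks of generations $j\le j'$. Then either $|x-x'|\ge c_1L_j$, or $x=x'$ and $j'\le j+1$.*
3. *If $u_B^{(k-1)}=u_{B'}^{(k-1)}$, then $|y_B-y_{B'}|/h^{(k)}$ differs from $1$ by at least $c_1$.*
4. *All positions lie in $[-2H_l,\,-(\gamma-2aD)a^3H]\cup[5a^4H,\,2H_l]$.*
5. *From bandwidth $H_l$ on, the block $F$ has the estimate $\Phi_l(1/2)$, and hence the error $L_l/2$.*

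The proof is given in Appendix B.

## 5. Discussion

### 5.1. The two questions

Theorem 3.6 rules out a general convergence theorem for the simplified algorithm, with either penalty. Theorem 3.3 shows that convergence would not justify the simplification anyway. In the ideal iteration behind it, all estimates eventually freeze, but at a wrong step function.

This is compatible with the stability results of Becker and Mathé (2013) and Becker (2013). Their structural assumptions also separate regions that are far apart. Our results show that it is not enough to require sharp jumps between neighboring regions.

The memory step prevents the amplification because it bounds the change in step $k$ by a multiple of $(\overline N_i^{(k)})^{-1/2}$. The statistical penalty gives no such bound. It controls the estimates at the accepted points, but not their observations.

### 5.2. Future research

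Our examples are tuned to $n$, $\lambda$, $a$ and the kernels, and their range grows with $n$. They do not indicate how often the effect occurs in applications. We have not optimized the exponent $\delta$, and our bound for $a=1.25$ is small.

We do not decide whether instability can occur for a fixed function or on a bounded Hölder class. Adaptation kernels without a plateau and adaptation bandwidths of smaller order than $\log n$ are not covered either.

## Appendix A. Auxiliary results

We use the units of Notation 4.1. Let $\theta\in\mathcal S(Q)$. For a point $i$ in a piece $I$, let $n_i^{(k)}$ and $\overline\theta_i^{(k)}$ be the sum of the location weights and the non-adaptive estimate, both computed from $I$ alone. Then

$$
K_{\rm loc}(1/2)\min\{h^{(k)}/2,|I|\}\le n_i^{(k)}\le\min\{3h^{(k)},|I|\}.
\tag{A.1}
$$

Let $\mathcal E$ be the event that

$$
n_i^{(k)}\big(\overline\theta_i^{(k)}-\theta_i\big)^2\le\frac{4\log n}{\lambda}\qquad\text{for all }i\text{ and all }k\text{ with }h^{(k)}\le n .
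$$

The variance of $\overline\theta_i^{(k)}$ is at most $1/(2\lambda n_i^{(k)})$. So each inequality fails with probability at most $2n^{-4}$, and $\mathbb P(\mathcal E)\to1$.

**Lemma A.1.** *If $C_0$ is sufficiently large, the following holds on $\mathcal E$.*

1. *In all three algorithms, points of different groups reject each other in every step.*
2. *The simplified and the modified algorithm satisfy $\tilde\theta_i^{(k)}=\overline\theta_i^{(k)}$ and $N_i=n_i^{(k)}$ on a piece $I$, as long as $h^{(k)}$ exceeds neither $n$ nor the distance from $I$ to the rest of its group.*
3. *The original algorithm satisfies $\hat\theta_i^{(k)}=\overline\theta_i^{(k)}$ and $\hat N_i^{(k)}=n_i^{(k)}$ on $I$, as long as $h^{(k)}\le|I|$.*

*Proof.* For $C_0\ge4$, the case $k=0$ of $\mathcal E$ gives $|\zeta_i|\le1$. The convex hulls of the observations of different groups therefore have distance at least $2$. Since $N_i\ge1$, induction shows that every estimate stays in the hull of its own group and that (1) holds.

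Suppose that (2) or (3) holds at step $k-1$. By (A.1), the numbers $n_i^{(k-1)}$, $i\in I$, differ at most by a constant factor. Hence $N_i\Delta^2\le C\log n/\lambda\le p$ within $I$. No other piece receives weight, and $n_i^{(k)}$ is non-decreasing in $k$. This proves (2).

For (3), the argument of $K_{\rm me}$ is

$$
\lambda\,\overline N_i^{(k)}\big(\overline\theta_i^{(k)}-\overline\theta_i^{(k-1)}\big)^2/\tau\le C\log n/\tau\le p,
$$

by (A.1) and $\overline N_i^{(k)}\le3h^{(k)}$. So $r_i^{(k)}=1$. ∎

We call a piece $I$ *quiet* if $|\sum_{i\in I'}\zeta_i|\le\lambda^{-1/4}|I|^{1/2}$ for all intervals $I'\subseteq I$.

**Lemma A.2.** *A piece is quiet with probability at least $1-4e^{-\sqrt\lambda/4}$. On a quiet piece,*

$$
\Big|\sum_{j\in I}K_{\rm loc}(|x-j|/h)\,\zeta_j\Big|\le\lambda^{-1/4}|I|^{1/2}\qquad\text{for all }x\in\mathbb R,\ h>0 .
$$

*Proof.* A sum over an interval is a difference of two partial sums. So the first claim follows from Lévy's maximal inequality and the Gaussian tail bound. For the second claim, write $K_{\rm loc}=\int_0^1\mathbf 1\{K_{\rm loc}>t\}\,dt$, and note that each set $\{j\in I:K_{\rm loc}(|x-j|/h)>t\}$ is an interval. ∎

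## Appendix B. Proofs

### Proof of Proposition 3.2

In this proof we use the original units, and we work on $\mathcal E$. Let $I$ be a piece. While $h^{(k)}\le|I|$, Lemma A.1(3) and (A.1) give

$$
(\hat\theta_i^{(k)}-\theta_i)^2\le C\log n/h^{(k)},\qquad i\in I .
$$

In every step with $h^{(k)}\le an$, the support of $K_{\rm me}$ yields

$$
|\hat\theta_i^{(k)}-\hat\theta_i^{(k-1)}|\le\big(2\tau/\overline N_i^{(k)}\big)^{1/2}\le C\big(\tau/h^{(k)}\big)^{1/2}.
$$

The sum of these bounds over the steps with $h^{(k)}>|I|$ is at most $C(\tau/|I|)^{1/2}$. Hence the total squared error on $I$ is at most $C\tau(1+|I|/h^{(k)})$. Summing over the pieces proves the claim. ∎

### Proof of Lemma 4.3

*Zones.* In the coordinates of §4.2, put

$$
\mathcal T:=[\eta,2\eta],\qquad\mathcal C:=[17\eta/8,\,1-\eta/2],\qquad\mathcal H:=[1-(T+1)\sigma,\,1].
$$

These intervals have mutual distances at least $\eta/8$. The points $z_1,\dots,z_T$ and the sets (4.5) lie in $\mathcal T$. The points $x_1,\dots,x_{T+1},\overline x$ and the sets (4.4) lie in $\mathcal H$. Since $z_T=2\eta-\rho$, $\rho\le\eta/40$ and $s\ge0.85$, we have

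$$
\varphi(\mathcal H)\subseteq[z_T,z_T+\rho/2)\subseteq\mathcal T,\qquad
\varphi(\mathcal T\cup\mathcal C)\subseteq[z_T+s\eta/2,\ \overline x-s\eta]\subseteq\mathcal C .
\tag{B.1}
$$

Define the zones

$$
\mathcal Z_0:=\Phi_0(\mathcal H),\qquad\mathcal Z_{j+1}:=\Phi_j(\mathcal T)\ \ (0\le j<l),\qquad\mathcal Z_{l+1}:=\{\Phi_l(1/2)\}.
$$

By (B.1), $\Phi_j(\mathcal H)\subseteq\mathcal Z_j$, and all zones with index at least $j+2$ lie in $\Phi_j(\mathcal C)$. So $\mathcal Z_j$ has distance at least $\eta L_j/8$ from every later zone. Moreover, $v$ has distance at least $\eta L_0$ from every zone.

*The moves are undisturbed.* We argue by induction over the steps. In the coordinates of generation $j$, the values of blocks in $\mathcal Z_{j+1}$ are $z_1,\dots,z_{T-1}$ and $\varphi(x_1),\dots,\varphi(x_T)$. For $j=l-1$, the second list is replaced by the value $\varphi(1)$ of $F$. Each of these values belongs to the blocks of exactly one move, or to $F$. The same is true of the values in $\mathcal Z_0$.

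By (4.4), (4.5) and (B.1), a displaced near or far block other than an $A_t$ avoids all these values. It also avoids the moving compounds. The only block that can share its estimate is its partner in a move of type (b), which has the same value. So it returns to rest in the next step.

The old carrier ends its generation alone at $x_{T+1}$, and then it returns to rest. Its value is $v$, or it lies in a zone in which all moves are already finished. There it can share its estimate only with resting blocks of the same value.

Thus the last condition of Definition 4.2 holds in every move. The block $F$ and the last carrier form a compound at rest at $\Phi_l(1/2)$. This gives (5).

*Assertions (1)–(3).* Assertion (1) follows from the construction.

The estimates of blocks of generation $j$ lie in $\mathcal Z_j\cup\mathcal Z_{j+1}$. The only exceptions are $v$ for $j=0$ and $\mathcal Z_{l+1}$ for $j=l-1$. For $j<l$, the estimates that occur in $\mathcal Z_{j+1}$ lie in the image under $\Phi_j$ of a fixed finite set. The same holds for $\mathcal Z_0$ and $\Phi_0$. Together with the distances between the zones, this gives (2).

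In the coordinates of the relevant generation, blocks with equal estimates have distance $0$, $D$, $h_t-D/2$ or $h_t+D/2$. The second and third distances matter only in the step of the corresponding move. The fourth lies strictly between the consecutive bandwidths $h_t$ and $ah_t$. This gives (3).

*Assertion (4).* Generation $0$ is reflected, so its positions are at most $y_0+2DH_0=-(\gamma-2aD)a^3H$. For $j\ge1$, the carriers and the near blocks lie at or to the left of $y_1$. Moreover, $|y_j|\le H_0+DH_j/9$ and $H_j\ge10H_0$. So the far blocks of generation $j\ge1$ have positions at least

$$
y_j+(1-3D/2)H_j\ge H_j/2\ge5a^4H .
$$

The bound $2H_l$ follows because every move uses a bandwidth smaller than $H_l$. ∎

### Proof of Theorem 3.3

We may assume that $c_1\le1$ and $c_1^2C_1\le1$.

**Step 1. Additional blocks.** Let $J$ be a large integer, and put $\kappa:=D/(J+1)$. We use the chain of §4.3 with

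$$
m_0:=3\sum_{i=1}^JK_{\rm loc}(\gamma+i\kappa a^{-3}),\qquad
v:=\begin{cases}\sqrt p/2&\text{(simplified algorithm)},\\ \sqrt{p/J}/2&\text{(modified algorithm)}.\end{cases}
$$

Then $3K_{\rm loc}(\gamma+D)J\le m_0\le3J$. The first error is produced by the following *starter*.

| Blocks | Size | Position | Value |
|---|---|---|---|
| seeds $i=1,\dots,J$ | $1$ | $i\kappa H$ | $0$ |
| anchors $W_-,W_+$ | $\nu_2$ | $\gamma a^2H$ | $v/2,\ 3v/2$ |
| anchor $W_0$ | $\nu_2$ | $\gamma a^3H$ | $v$ |
| anchors $S_q$, $q=0,\dots,J$ (simplified algorithm only) | $\nu_1$ | $(1+(q-\tfrac12)\kappa)H$ | $b_q\in\big(0,\,v/(4\sqrt J)\big)$ |

Put $Z:=L_0\sqrt{m_0}$. By (4.6), we have $L_j\ge Z/\sqrt{m_j}$ for all $j$.

For the simplified algorithm, $Z^2$ is of order $J$, and we set $\Lambda:=1$.

For the modified algorithm, $c\le Z^2\le p$ with $c>0$ independent of $J$, and we let $\Lambda$ be a large constant. In this case, we give each block $B$ of generation $j$ two *guards*. They have size $\lceil\Lambda m_j\rceil$, position $y_B$ and values

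$$
\mu_B\pm g_j,\qquad g_j:=c_1Z/(4\sqrt{m_j}).
$$

We count the guards as blocks of generation $j$ whose ideal estimates always equal their values.

By Lemma 4.3(1) and (2), distinct ideal estimates of generations $j\le j'$, guards included, differ by at least

$$
c_2Z/\sqrt{m_j},\qquad c_2:=c_1/(4\sqrt G).
\tag{B.2}
$$

The constants are chosen in the following order. The constants $c_3,C_3,\xi$ in (B.4) below do not depend on $\Lambda$ or $J$. We choose $\Lambda$ and then $J$ so that $\Lambda Z^2$ and $m_0/\Lambda$ are large. Next we choose the $b_q$, then $\nu_1$, and then $\nu_2$. All $o(1)$ terms refer to $n\to\infty$ with these constants fixed, and they are uniform in $k$.

**Step 2. The function $\theta$.** Let $l$ be maximal with $m_l\le m$. Choose $k_0$ so that $\overline h/(10a)<H_l\le\overline h/10$. With $\chi:=T\log a/\log G$, we have $a^{Tl}\le m^\chi$, and hence $H\ge c\,m^{1/\delta-\chi}$.

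We round all masses up to integers. There are $O(\log m)$ blocks, and their total size $P$ is of order $m$. We cut $\mathbb Z$ into cells of length $P$, and we divide every cell in the same way into intervals, one slot for each block.

Let $h'$ be the first bandwidth that exceeds $P\log m$. We place each block in its own slot of some cell, subject to the following conditions.

- Blocks that are not guards have mutual distances at least $4h'$.
- Each guard has distance $\gamma h'+O(P)$ from its block.
- Any two blocks have distance greater than $2aP$.

A greedy choice achieves this with every point within $E=O(m\log^2m)$ of its prescribed position.

We choose $\delta<1/(3/2+\chi)$. For the uniform location kernel, we only require $\delta<1/(1+\chi)$. In both cases $E=o(H)$.

Consider two blocks of the chain with equal ideal estimates in a step $k\ge k_0$. By Lemma 4.3(3) and the Lipschitz property, the actual location weights differ from the ideal ones by at most some $\omega=O(E/H)$. For the uniform kernel, we can take $\omega=0$. Hence

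$$
\omega\sqrt m\to0 .
\tag{B.3}
$$

As $a\downarrow1$, we have $T\log a\to\log10$ and $G\to\infty$, so $\chi\to0$. This gives the ranges of $\delta$ stated in the theorem.

We now take $R\le n/(2P)$ copies of this arrangement. Copy $r\in\{0,\dots,R-1\}$ is shifted by $r$ cells, and its values are increased by $5r$. The copies occupy different slots, so they are disjoint. By Lemma 4.3(4), a common translation puts all of them into $\{1,\dots,n\}$. The remaining intervals of the design receive the values $5R,5(R+1),\dots$.

Each copy forms a group, and so does each remaining interval. The values of copy $r$ lie in $[5r,5r+1]$. Hence $\theta\in\mathcal S(Q)$, where the number $Q$ of pieces is $O(R\log m)$, and $\max_i|\theta_i|=O(Q)$ in the present units.

We call a copy *good* if all its blocks are quiet. By Lemma A.2, a copy fails to be good with probability $O(e^{-\sqrt\lambda/4}\log m)=o(1)$. By Markov's inequality, with probability $1-o(1)$ the event $\mathcal E$ occurs and at least half of the copies are good. By Lemma A.1(1), the copies then do not interact. We fix a good copy and subtract its shift.

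**Step 3. The early steps.** Let $k_1$ be the last step with $h^{(k_1)}\le2aP$. Lemma A.1(2) applies to every piece at this step. Together with (A.1), it gives assertion (1) of the theorem.

Since $h^{(k_1)}>2P$, every point $i$ of a block $B$ then satisfies

$$
K_{\rm loc}(1/2)|B|\le N_i\le|B|,\qquad|\tilde\theta_i-\mu_B|=o(|B|^{-1/2}).
$$

By Lemma A.2, these bounds persist as long as $B$ gives no weight to other blocks.

We will maintain the following bounds for every point $i$ of every block $B$ of generation $j$:

$$
|\tilde\theta_i^{(k)}-u_B^{(k)}|\le\frac{\xi}{\sqrt{\Lambda m_j}},\qquad c_3\Lambda m_j\le N_i\le C_3\Lambda m_j .
\tag{B.4}
$$

Here $\xi$ is fixed by $C_3\xi^2(1+\sqrt G)^2=p$. The only exception is $B_0$ after the step in which it returns to rest, which we treat in Step 5.

For the simplified algorithm, (B.4) holds at step $k_1$.

For the modified algorithm, consider the steps before bandwidth $h'$. In these steps, a block that is not a guard sees no other block of its copy. A guard sees at most its partner, and it rejects it because $\Lambda Z^2$ is large.

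At bandwidth $h'$, a block $B$ of the chain sees its two guards with location weights $K_{\rm loc}(\gamma)+o(1)$. The guards reject $B$. However, $B$ accepts them, since

$$
|B|\,g_j^2\le2C_1c_1^2Z^2/16\le p/8 .
$$

The values of the guards are symmetric about $\mu_B$. So the estimates on $B$ remain $\mu_B+o(m_j^{-1/2})$, while $N_i$ becomes of order $\Lambda m_j$. Thus (B.4) holds at this step, which precedes $k_0$ because $h'=o(H)$.

Steps 4 and 5 together form an induction over all later steps.

**Step 4. The chain follows the ideal iteration.** Suppose that (B.4) holds at step $k-1$. Points of blocks with equal ideal estimates accept each other, by Lemma 4.3(2) and the choice of $\xi$. If the ideal estimates differ, then (B.2) and (B.4) give, in both directions,

$$
N_i\Delta^2\ge c_3\big(c_2Z\sqrt\Lambda-2\xi\big)^2\ge1 .
$$

Step 5 shows that all estimates of the starter, and those of $B_0$ after its return, lie outside $(5v/8,9v/8)$ or within $\xi/\sqrt{\Lambda m_0}$ of $v$. The ideal estimates lie in $[11v/16,17v/16]$, and $v/16\ge c_2Z/\sqrt{m_0}$. So the same computation shows that the blocks of the chain reject all these points, with one exception. The block $B_0$, while at rest, may accept points whose estimates are near $v$. It sees no such point of the starter before step $k_0+3$, and the later cases are treated in Step 5.

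Hence the algorithm averages over exactly the blocks that occur in (4.1). The sum of the weights is at least $K_{\rm loc}(1/2)|B|$, and it is at most the total size of generations $j-1$, $j$ and $j+1$. This gives the bounds on $N_i$. For the modified algorithm, the lower bound is preserved by the running maximum.

The new estimate differs from (4.1) because of the rounding of the masses, the displacement of the blocks, and the noise. All values lie in $[0,1]$. So Lemmas 4.3(1) and A.2 give

$$
|\tilde\theta_i^{(k)}-u_B^{(k)}|\le C\Big(\frac1{m_j}+\omega+\frac{\lambda^{-1/4}}{\sqrt{m_j}}\Big),
\tag{B.5}
$$

where $C$ does not depend on $\Lambda$ or $J$. For guards, and in all steps $k<k_0$, the accepted blocks have equal values. In these cases only the noise term occurs.

Since $m_0/\Lambda$ is large, (B.3) and (B.5) imply (B.4) at step $k$. The right-hand side of (B.5) does not involve the deviations at step $k-1$, because the algorithm averages observations. So the deviations do not accumulate, and the induction covers all steps.

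**Step 5. The starter.** The anchors $S_q$ and $W_\pm$ reject all other blocks and keep their values up to $o(1)$. Indeed, all other estimates described below and in Step 4 stay at a fixed distance from these values, and $\nu_1$ and $\nu_2$ are large. The anchor $W_0$ behaves in the same way before step $k_0+3$, since until then it sees no other block with an estimate near $v$.

By (4.2) and Lemma 4.3(4), the seeds see only each other before step $k_0$. They first see some of the $S_q$ in step $k_0$, the anchors $W_\pm$ in step $k_0+2$, and $W_0$ in step $k_0+3$. They see no block of the chain before step $k_0+3$. In particular, they enter step $k_0$ with estimates $o(1)$ and $N_i\le J$.

*Steps $k_0$ and $k_0+1$.* For the modified algorithm, nothing changes in these steps.

For the simplified algorithm, seed $i$ sees exactly the anchors $S_0,\dots,S_i$ in step $k_0$, and it accepts them. Its estimate becomes $e_i+O(1/\nu_1)+o(1)$, where $e_i$ is a convex combination of $b_0,\dots,b_i$ with fixed positive coefficients. Its factor $N_i$ becomes of order $\nu_1$.

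As linear forms in $(b_0,\dots,b_J)$, the quantities

$$
0,\ b_0,\dots,b_J,\ e_1,\dots,e_J
$$

are pairwise different. We choose the $b_q$ so that their values are pairwise different too, and we then choose $\nu_1$ large. In step $k_0+1$, every seed rejects all other points. It therefore returns to the estimate $o(1)$, now with $N_i=1$.

*Step $k_0+2$.* For both algorithms, the seeds now satisfy $N_i(3v/2)^2\le9p/16$. So they accept everything they see in their copy. The anchors $W_-$ and $W_+$ have equal location weights up to $o(1)$, and they dominate the average if $\nu_2$ is large. Thus the seeds satisfy

$$
\tilde\theta_i=v+O(1/\nu_2)+o(1),\qquad \tfrac12K_{\rm loc}(\gamma)\,\nu_2\le N_i\le3\nu_2 .
\tag{B.6}
$$

The points of $W_0$ satisfy (B.6) as well.

*Step $k_0+3$ for $B_0$.* The block $B_0$ sees and accepts all seeds. It does not see $W_0$, because $2\gamma>1$. By the definition of $m_0$, the seeds have total weight $m_0/3+o(1)$, and their observations are $o(1)$. Hence the estimates on $B_0$ become $3v/4+O(1/m_0)+o(1)$, and the sum of the weights is of order $m_0$. This is (B.4) for the estimate prescribed in §4.3.

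*Steps $k\ge k_0+3$ for the seeds and $W_0$.* For large $\nu_2$, points that satisfy (B.6) accept each other. They reject the other anchors and all blocks of the chain whose ideal estimate differs from $v$. Any weight that they give to $B_0$ is harmless, since the observations on this quiet block of bounded size are $v+o(1)$. The anchor $W_0$ has location weight at least $K_{\rm loc}(\gamma)-o(1)$, so it dominates the $J$ seeds. Hence (B.6) persists.

In the step after its return to rest, $B_0$ accepts $W_0$ and the seeds, and it rejects all other blocks. The bandwidth then exceeds $10a^4H$, so $W_0$ has location weight at least $K_{\rm loc}(1/2)$. Therefore $B_0$ also satisfies (B.6) from that step on. For large $\nu_2$, this verifies what was used in Step 4, and the induction is complete.

**Step 6. Conclusion.** Let $h^{(k)}\ge\overline h$. By Lemma 4.3(5), (B.4) and (4.6), every point of $F$ has an error of at least

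$$
\frac{L_l}2-\frac{\xi}{\sqrt{\Lambda m_l}}\ge\frac{L_l}4\ge\frac{L_0}4\,m^{-\varepsilon/2}.
$$

The block $F$ has at least $m/G$ points, and at least $R/2$ copies are good. Multiplying the total squared error by $2\lambda$ restores the original units and proves assertion (2). ∎

### Proof of Theorem 3.6

**The function.** Put $b:=\sqrt p/8$. Choose an integer $q$ with $K_{\rm loc}(1/2)\,qb^2>4$. Then choose $y>0$ with

$$
(q+1)y\le b/4,\qquad(q+2)(q+1)^2y^2<p .
$$

Let $h',h'',H$ be the first bandwidths that exceed $(\log n)^2$, $(\log n)^3$ and $(\log n)^4$. One group consists of the following seven pieces, with distances rounded to integers.

- A single point $U$ has the value $y$.
- A single point $V$, at distance $\gamma h''$ from $U$, has the value $(q+1)y$.
- An interval $X$ of $q$ points, at distance $\gamma H$ from $U$, has the value $0$.
- Each of $U$ and $V$ has two anchors of $M$ points, with values $b$ and $3b$. They lie on the same side of their point, at distances $\gamma h'$ and $\gamma h'+\log n$.

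The large constant $M$ is chosen below. The eight remaining intervals receive the values $5,10,\dots,40$ and form separate groups.

With probability $1-o(1)$, the event $\mathcal E$ occurs and the noise at each point of the seven pieces is at most $\lambda^{-1/4}=o(1)$ in absolute value. By Lemma A.1, we may ignore the other groups. Moreover, each of the seven pieces $I$ reaches $N_i\ge K_{\rm loc}(1/2)|I|$ before it sees another one.

We call an estimate *low* if it lies within $o(1)$ of $[0,(q+1)y]$, and *high* if it equals $2b+O(1/M)+o(1)$. We show below that the estimates of $U$ and $V$ are always low or high. By a simultaneous induction, the following two facts then hold in every step.

- The anchors accept anchors of their own value and reject all other points. So they keep their values up to $o(1)$.
- The points of $X$ have low estimates and $N_i\le q+2$. They accept all points with low estimates and reject all other points that they see.

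**The simplified algorithm.** Consider a step with bandwidth at least $h'$. Suppose that $U$ has a low estimate and $N_U\le2$, as is the case before the first such step. Then $U$ accepts all anchors, because $2(3b)^2<p$. The two anchors of a pair have equal location weights up to $o(1)$, and its own pair has weights at least $K_{\rm loc}(\gamma)-o(1)$. So its estimate becomes high, with $N_U\ge K_{\rm loc}(\gamma)M$.

In the next step, $U$ rejects all points except itself and possibly $V$. Its estimate becomes low again, with $N_U\le2$. The same argument applies to $V$. Hence consecutive estimates at $U$ differ by at least $b$ forever.

**The modified algorithm.** At bandwidth $h'$, the estimates of $U$ and $V$ become high, and their factors become $\nu+o(1)$, where

$$
\nu:=2K_{\rm loc}(\gamma)M+1 .
$$

In the next step, both points return to their own observations. From then on, they reject the anchors, their estimates are low, and their sums of weights are at most $q+2$. So their factors remain $\nu+o(1)$.

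At bandwidth $a^tH$, the estimates on $X$ equal $y-d_t+o(1)$, where

$$
d_t=y\,\frac{q(1-\omega_t)}{q+2\omega_t},\qquad\omega_t:=K_{\rm loc}(\gamma a^{-t}).
$$

The sequence $(d_t)$ is non-negative, non-increasing and independent of $n$ and $M$. It equals $y$ for $t<0$. By the Lipschitz property, it is $O(a^{-t})$ as $t\to\infty$.

For large $M$, induction shows that the estimate of $U$ stays below $y+o(1)$, that $V$ rejects all other points, and that $U$ rejects $V$.

We claim that there are arbitrarily large $M$ with

$$
\nu d_t^2\notin[a^{-1/4},a^{1/4}]\qquad\text{for all }t .
\tag{B.7}
$$

If $d_t=0$ eventually, then every large $M$ will do. Otherwise, $d_t^2=O(a^{-2t})$ implies that $d_{t+1}^2\le d_t^2/a$ for infinitely many $t$. For a large such $t$, we choose $M$ so that $\nu d_t^2$ is close to $\sqrt a$. Then (B.7) follows from monotonicity.

Fix a large $M$ with (B.7), and let $t_0\ge0$ be the first index with $\nu d_{t_0}^2<a^{-1/4}$. Up to bandwidth $a^{t_0}H$, the point $U$ rejects $X$ and stays at $y+o(1)$. In every later step that starts with this estimate, $U$ gives each point of $X$ a weight of at least

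$$
w:=\tfrac12K_{\rm loc}(\gamma)\,K_{\rm ad}(a^{-1/8})>0 .
$$

Its new estimate is then at most $y/(1+qw)+o(1)$. The estimates on $X$ are at least $y-\nu^{-1/2}-o(1)$. Since $w$ does not depend on $M$, the point $U$ rejects $X$ in the next step and returns to $y+o(1)$.

Hence consecutive estimates at $U$ differ by at least $yqw/(1+qw)-o(1)$ forever. Multiplication by $\sqrt{2\lambda}$ gives the assertion. ∎

## References

Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.* 5, 944–992. arXiv:1112.4434.

Becker, S. (2013). The Propagation-Separation Approach: Consequences of model misspecification. WIAS Preprint 1877. arXiv:1312.0154.

Becker, S. and Mathé, P. (2013). A different perspective on the Propagation-Separation Approach. *Electron. J. Stat.* 7, 2702–2736. Preprint version: arXiv:1302.1129.

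Chen, T.-L. (2013). On the convergence and consistency of the blurring mean-shift process. arXiv:1305.1040.

Maleki, A., Narayan, M. and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.* 33, 370–387. arXiv:1111.5867.

Polzehl, J. and Spokoiny, V. (2000). Adaptive weights smoothing with applications to image restoration. *J. R. Stat. Soc. Ser. B* 62, 335–354.

Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local likelihood estimation. *Probab. Theory Related Fields* 135, 335–362.
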